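# Auxiliary Variables in Second Order Cone Constrained Relaxations of Nonconvex Quadratically Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GSRT constraints of Jiang and Li tighten the SDP+RLT relaxation of a nonconvex quadratic program by means of an auxiliary variable that represents a norm. We ask what auxiliary variables contribute by themselves. We show that norm variables contribute nothing, even when they are nested and all products of second order cone constraints are imposed. For arbitrary functions of linear growth, $k$ jointly defined variables generate exactly the inequalities implied by quadratics in the slacks that are nonnegative on the orthant and have at most $k$ positive Hessian eigenvalues. It follows that variables defined one at a time never help, while pairs can. Triples of absolute values, combined with GSRT, give bounds converging to the optimal value whenever the linear constraints define a polytope. We also settle the dominance question between GSRT-A and GSRT-B.

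## 1 Introduction

Our subject is the quadratically constrained quadratic programming (QCQP) problem

$$
\begin{aligned}
{\rm (P)}\qquad \min\ & g_0(x)=x^TQ_0x+c_0^Tx\\
{\rm s.t.}\ & g_i(x)=x^TQ_ix+c_i^Tx+d_i\le 0,\quad i=1,\dots,l,\\
& s_j(x)=b_j-a_j^Tx\ge 0,\quad j=1,\dots,m,
\end{aligned}
$$

where $x\in\mathbb R^n$ and the polyhedron $\Omega=\{x:s(x)\ge0\}$ is nonempty.

A standard lower bound for (P) combines semidefinite programming (SDP) with the reformulation-linearization technique (RLT), which multiplies pairs of linear constraints [1, 12]. Sturm and Zhang [13] multiplied a second order cone (SOC) constraint by a linear one (SOC-RLT). Two SOC constraints can be multiplied through a Frobenius norm (SST [9]), a Kronecker product (KSOC [2, 9]), or the Lorentz separable cone (SEP, Burer and Anstreicher [5]). The last product is the strongest.

Other relaxations enlarge the set of variables. Jiang and Li [9] write a nonconvex constraint as $\|L(x)\|\le z=\|M(x)\|$ and obtain generalized SOC-RLT (GSRT) constraints. Burer [4] adds one variable to problems with ball constraints, and Kılınç-Karzan and Sun [10] prove that his relaxation dominates KSOC. The closest negative result we know is due to Yıldırım [14]: for linearly constrained problems, adding multipliers and KKT conditions does not improve a finite SDP+RLT bound. Each of these works treats a particular lifting.

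Jiang and Li also show that redundant linear *constraints* can improve the bound. Their variable $z=\|M(x)\|$ can be introduced for any affine map $M$, whether or not it comes from a constraint, and it brings many new products with it. This suggests a question: *can redundant variables improve the bound, and which inequalities do they generate?* We answer it for all liftings of linear growth. The following list gives the effect of each kind of definition.

$$
\begin{array}{rcll}
\text{nested norms, with SEP products}&\Longrightarrow&\text{no gain}&\text{Section 2.2,}\\
k\text{ joint variables}&\Longrightarrow&\text{cuts with at most }k\text{ convex directions}&\text{Section 3.1,}\\
\text{nested single variables}&\Longrightarrow&\text{no gain}&\text{Section 3.2,}\\
\text{nested triples, with GSRT}&\Longrightarrow&\text{convergence to }v({\rm P})&\text{Section 4.}
\end{array}
$$

The paper makes three contributions.

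- We characterize the inequalities generated by $k$ jointly defined variables. On an $n$-simplex, the resulting hierarchy is strict from $k=1$ to $k=n-2$.
- We show that norm variables, redundant linear constraints and GSRT together form a convergent scheme for (P).
- We compare the GSRT constraints of different decompositions. Jiang and Li found GSRT-B at least as tight as GSRT-A in all their tests and left the proof open. We prove this dominance when $c_i=0$ and disprove it in general.

Section 2 treats norm variables and GSRT, Section 3 treats general variables, and Section 4 proves convergence. Section 5 states what remains open.

**Notation.** We write $v(\cdot)$ for an optimal value and $t_+=\max\{t,0\}$, taken entrywise for vectors. We put $s=(s_1,\dots,s_m)$ and $s_0=1$. A *quadratic* is a polynomial of degree at most two. Its number of *convex directions* is the number of positive eigenvalues of its Hessian. A Lorentz cone $\{(\eta_0,\bar\eta):\eta_0\ge\|\bar\eta\|\}$ of any dimension, including $\mathbb R_+$, is denoted by $\mathbb L$, and $J={\rm diag}(1,-1,\dots,-1)$.

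## 2 Norm variables

In this section we recall the existing relaxations, prove that norm variables are redundant, and draw conclusions for GSRT.

### 2.1 Preliminary

A *linearization* is a linear functional $\Lambda$ on quadratics with $\Lambda(1)=1$ and $\Lambda(p^2)\ge0$ for all affine $p$. It is the same as a pair $\bar x=\Lambda(x)$, $X=\Lambda(xx^T)$ with $X\succeq \bar x\bar x^T$. We call an affine $p$ *null* if $\Lambda(p^2)=0$. In that case $\Lambda(pq)=0$ for all affine $q$. Let

$$\mathcal R=\{\text{linearizations }\Lambda:\ \Lambda(s_is_j)\ge0,\ 0\le i,j\le m\}.$$

The relaxation $({\rm SDP_{RLT}})$ minimizes $\Lambda(g_0)$ over $\Lambda\in\mathcal R$ with $\Lambda(g_i)\le0$ for $i\ge1$. New variables fail to cut off $\Lambda$ exactly when $\Lambda$ has a feasible extension to quadratics in all the variables.

Write a nonconvex constraint function as $g=\|L(x)\|^2-\|M(x)\|^2$ with $L,M$ affine. The constraints ${\rm GSRT}(L,M)$ ask for a linearization in $(x,z)$ with

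$$\Lambda(z^2)=\Lambda(\|M\|^2),\qquad \|\Lambda(s_jM)\|\le\Lambda(s_jz),\quad j=0,\dots,m,\tag{1}$$

$$\|\Lambda(s_jL)\|\le\Lambda(s_jz),\quad j=0,\dots,m.\tag{2}$$

GSRT-A and GSRT-B in [9] are two choices of $(L,M)$.

A matrix is *Lorentz positive* if it maps one Lorentz cone into another. This class contains $J$ and is closed under transposition and multiplication. For constraints $\xi_i(x)\in\mathbb L$, $i=0,\dots,r$, with $\xi_i$ affine and $\xi_0=1$, the SEP constraints are

$$\Lambda(\xi_i^TB\xi_j)\ge0\quad\text{for all }i,j\text{ and all Lorentz positive }B.\tag{3}$$

By duality, (3) places $\Lambda(\xi_i\xi_j^T)$ in the closed convex cone generated by the matrices $\eta\eta'^T$ with $\eta,\eta'\in\mathbb L$. Hence it implies the RLT, SOC-RLT, SST and KSOC constraints of these cones. For linear constraints it is just RLT.

The case $i=j$ of (3) follows from $\Lambda(\xi_i^TJ\xi_i)\ge0$. Indeed, a matrix $W\succeq0$ with ${\rm tr}(JW)\ge0$ is a sum of matrices $\eta\eta^T$ with $\eta^TJ\eta\ge0$ [13], and every such $\eta$ lies in $\pm\mathbb L$.

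### 2.2 Redundancy of norm variables

**Theorem 2.1.** *Let a linearization $\Lambda$ satisfy (3) for $\xi_0,\dots,\xi_r$, and let $M$ be any affine map. Then $\Lambda$ extends to a linearization in $(x,z)$ that satisfies $\Lambda(z^2)=\Lambda(\|M\|^2)$ and satisfies (3) for the list enlarged by $\xi_{r+1}=(z,M)$.*

*Proof.* Let $E$ be the Euclidean space of affine functions modulo null ones, with $\langle p,q\rangle=\Lambda(pq)$. We use the induced inner product and norm $|\cdot|$ for tuples of elements of $E$.

Let $\mathcal D$ be the convex cone of tuples $w=(w_0,\bar w)=\sum_iB_i\xi_i$, where each $B_i$ is Lorentz positive and $\bar w$ has as many entries as $M$. For $w\in\mathcal D$, (3) gives

$$|w_0|^2-|\bar w|^2=\sum_{i,j}\Lambda(\xi_i^TB_i^TJB_j\xi_j)\ge0 .$$

Therefore

$$\max_{\zeta\in E,\ |\zeta|\le|M|}\ \langle\zeta,w_0\rangle+\langle M,\bar w\rangle\ \ge\ |M|\,(|w_0|-|\bar w|)\ \ge\ 0 .$$

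The ball is compact, so by the minimax theorem a single $\zeta$ in it satisfies $\langle\zeta,w_0\rangle+\langle M,\bar w\rangle\ge0$ for all $w\in\mathcal D$.

Represent $z$ by the vector $(\zeta,\sqrt{|M|^2-|\zeta|^2})\in E\oplus\mathbb R$, and extend $\Lambda$ by taking inner products. Then $\Lambda(z^2)=\Lambda(\|M\|^2)$, which also gives (3) for $i=j=r+1$. The choice of $\zeta$ gives (3) for the other new pairs. $\square$

The argument follows the pattern of the minimax proof of Kirszbraun's extension theorem.

The conclusion of Theorem 2.1 restores its hypothesis. It therefore applies to any finite sequence of norm variables, each of which may depend on the earlier ones. Such variables leave $({\rm SDP_{RLT}})$ unchanged, even with all SST, KSOC and SEP products. The same holds for a relaxation that already imposes (3) on its SOC constraints.

### 2.3 Dominance among GSRT constraints

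By Theorem 2.1, (1) alone cuts off no point of $\mathcal R$. This tells us when GSRT can be useful.

**Corollary 2.2.** *If ${\rm GSRT}(L,M)$ cuts off $\Lambda\in\mathcal R$, then $\|\Lambda(s_jL)\|>\|\Lambda(s_jM)\|$ for some $j$. In particular, if $g\le0$ throughout $\Omega$, no decomposition of $g$ cuts off any point of $\mathcal R$.*

*Proof.* If there is no such $j$, then (1) implies (2). For the second statement, put $p=s_j+\epsilon$ with $\epsilon>0$. By RLT, $y=\Lambda(px)/\Lambda(p)$ lies in $\Omega$. The inequality $g(y)\le0$ reads $\|\Lambda(pL)\|\le\|\Lambda(pM)\|$. Now let $\epsilon\to0$. $\square$

**Theorem 2.3.** *Let $g=\|L\|^2-\|M\|^2=\|L'\|^2-\|M'\|^2$ with $\|M(x)\|\le\|M'(x)\|$ for all $x$. Then ${\rm GSRT}(L,M)$ dominates ${\rm GSRT}(L',M')$ on $\mathcal R$. In particular, GSRT-B dominates GSRT-A for a constraint with $c_i=0$.*

*Proof.* There is an affine map $D$ with $\|M'\|^2=\|M\|^2+\|D\|^2$ and $\|L'\|^2=\|L\|^2+\|D\|^2$. Let $\Lambda$ satisfy RLT, (1) and (2). Apply Theorem 2.1 to the linear constraints and the variable $z'=\|(z,D)\|$. We get $\Lambda(z'^2)=\Lambda(\|M'\|^2)$ and

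$$\Lambda(s_jz')\ge\big(\Lambda(s_jz)^2+\|\Lambda(s_jD)\|^2\big)^{1/2}\ge\max\{\|\Lambda(s_jL')\|,\|\Lambda(s_jM')\|\}.$$

The last step uses (1), (2) and the two identities for $D$, homogenized and evaluated at $(\Lambda(s_j),\Lambda(s_jx))$.

Now let $c_i=0$, and let $Q_i^-$ be the negative part of $Q_i$. Then $\|M\|^2$ equals $x^TQ_i^-x+(-d_i)_+$ for GSRT-B and $x^TQ_i^-x+(d_i-1)^2/4$ for GSRT-A. The second is at least the first. $\square$

The dominance can fail when $c_i\ne0$.

**Example 1.** The problem $\min\{x^2:2x-x^2\le0,\ s_1=x-\tfrac12\ge0\}$ has optimal value $4$. GSRT-A uses $L=x+\frac12$ and $M=(x,s_1)$. In the identity

$$\tfrac15(x^2-4)=(z-L)^2+2(z-L)+2s_1\big(z-\tfrac45x-\tfrac35s_1\big)+(\|M\|^2-z^2),$$

every term on the right has a nonnegative linearization by (1) and (2). So GSRT-A gives the bound $4$.

GSRT-B uses $L=1$ and $M=x-1$. Define $\Lambda$ on products of $(1,x,z)$ by the matrix $uu^T+ww^T$, where $u=(1,\frac32,1)$ and $w=(0,1,\frac12)$. Then

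$$\Lambda(z^2)=\Lambda(M^2)=\tfrac54,\quad \Lambda(z,L,M)=(1,1,\tfrac12),\quad \Lambda\big(s_1(z,L,M)\big)=(\tfrac32,1,\tfrac32),$$

and $\Lambda(2x-x^2)=-\frac14$. So $\Lambda$ is feasible, and the GSRT-B bound is at most $\Lambda(x^2)=\frac{13}4$. Since GSRT-B is strictly tighter in Examples 3 and 4 of [9], the two relaxations are incomparable.

## 3 Valid inequalities generated by general auxiliary variables

We now allow arbitrary definitions. A *block of width $k$* is a vector of variables $z=\phi(x)$, where $\phi:\mathbb R^n\to\mathbb R^k$ satisfies $\|\phi(x)\|^2\le\kappa(1+\|x\|^2)$ for some $\kappa>0$. Neither convexity nor continuity is assumed. Let $\Gamma=\{(x,\phi(x)):x\in\mathbb R^n\}$ be its graph. We impose

$$\Lambda(q)\ge0\quad\text{for every quadratic }q\ge0\text{ on }\Gamma,\tag{4}$$

$$\Lambda(s_jp)\ge0\quad\text{for every affine }p\ge0\text{ on }\Gamma,\ j=1,\dots,m.\tag{5}$$

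Thus (4) supplies the exact lifted convex hull of the graph, and (5) supplies all its RLT and SOC-RLT type products with the linear constraints. The graph is taken over all of $\mathbb R^n$, since a definition by itself carries no information about the feasible region. Over $\Omega$, condition (4) would give the exact lifted hull of $\Omega$ without any new variable.

### 3.1 The closure of blocks of a given width

Let $\mathcal H_k$ be the set of $\Lambda\in\mathcal R$ that, for each block of width $k$, have an extension satisfying (4) and (5). Let $\mathcal F_k$ be the set of quadratics on $\mathbb R^m$ that are nonnegative on $\mathbb R^m_+$ and have at most $k$ convex directions.

**Theorem 3.1.** *For every $k\ge1$,*

$$\mathcal H_k=\{\Lambda\in\mathcal R:\ \Lambda(F(s))\ge0\ \text{ for all }F\in\mathcal F_k\}.$$

*Proof.* Let $\Lambda$ belong to the set on the right, and fix a block. Let $\mathcal D$ be the convex cone of quadratics $q+\sum_js_jp_j$, with $q$ as in (4) and each $p_j$ as in (5). Put $\nu=1+\|x\|^2$. Every quadratic in $(x,z)$ is bounded in absolute value on $\Gamma$ by a multiple of $\nu$, so $\nu$ is an interior point of $\mathcal D$. By the Krein–Riesz extension theorem, it suffices to prove $\Lambda(f)\ge0$ for each $f\in\mathcal D$ that does not depend on $z$.

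For such an $f$, write $(p_1,\dots,p_m)^T=C^Tz+r(x)$ with $C\in\mathbb R^{k\times m}$ and $r$ affine. Since $q$ and the $p_j$ are nonnegative on $\Gamma$,

$$f(x)\ge(s(x)-\lambda)^T\big(C^T\phi(x)+r(x)\big)\quad\text{for all }x\in\mathbb R^n,\ \lambda\in\mathbb R^m_+.\tag{6}$$

Fix $\epsilon>0$ and define the quadratic

$$G(\lambda,x)=f(x)+2\epsilon\nu(x)-(s(x)-\lambda)^Tr(x)+\frac{\kappa}{4\epsilon}\|C(s(x)-\lambda)\|^2 .$$

For every $y\in\mathbb R^k$ we have $y^T\phi(x)\ge-\epsilon\nu(x)-\frac{\kappa}{4\epsilon}\|y\|^2$. So (6) gives $G(\lambda,x)\ge\epsilon\nu(x)$ whenever $\lambda\ge0$. In particular, the Hessian of $G$ in $x$ is positive definite. Hence

$$F(\lambda)=\min_xG(\lambda,x)$$

is a quadratic on $\mathbb R^m$, and it is nonnegative on $\mathbb R^m_+$.

We have $F(\lambda)\le G(\lambda,0)$, and $G(\cdot,0)$ is affine on $\ker C$. So the Hessian of $F$ is negative semidefinite on a subspace of codimension at most $k$, and $F\in\mathcal F_k$. Finally,

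$$F(s(x))\le G(s(x),x)=f(x)+2\epsilon\nu(x)\quad\text{for all }x .$$

A globally nonnegative quadratic is a sum of squares, so $\Lambda(f)+2\epsilon\Lambda(\nu)\ge\Lambda(F(s))\ge0$. Letting $\epsilon\to0$ proves $\Lambda\in\mathcal H_k$.

Conversely, let $\Lambda\in\mathcal H_k$ and $F\in\mathcal F_k$. It suffices to treat $F+\epsilon$ for each $\epsilon>0$. After scaling, we may therefore assume

$$F(\lambda)=\|C\lambda\|^2-\|D\lambda\|^2-2\beta^T\lambda+1,\qquad C\in\mathbb R^{k\times m}.\tag{7}$$

Nonnegativity of $F(t\lambda)$ for all $t\ge0$ gives

$$\|C\lambda\|^2\ge\|D\lambda\|^2+(\beta^T\lambda)_+^2\quad\text{for all }\lambda\ge0.\tag{8}$$

By Cauchy–Schwarz, for every $y\in\mathbb R^m$ and $\lambda\ge0$,

$$\lambda^T(D^TDy+\beta)\le\|C\lambda\|\sqrt{1+\|Dy\|^2}.$$

The minimax theorem then yields $z\in\mathbb R^k$ with

$$\|z\|^2\le1+\|Dy\|^2,\qquad C^Tz\ge D^TDy+\beta .\tag{9}$$

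Let $\phi(x)$ be the least norm solution of (9) for $y=s(x)$. This defines a block of width $k$, and

$$F(s)=\|Cs-z\|^2+\big(1+\|Ds\|^2-\|z\|^2\big)+2s^T\big(C^Tz-D^TDs-\beta\big).$$

By (4) and (5), each term has a nonnegative linearization. $\square$

The selection (9) is closely related to the maps by which Muñoz, Paat and Serrano [11] describe maximal quadratic-free sets. Note that the cut (7) needs only $m$ linear inequalities and one quadratic inequality from the graph.

### 3.2 Variables defined one at a time

An indefinite copositive matrix with one positive eigenvalue is entrywise nonnegative [8]. The next lemma is an inhomogeneous form of that fact.

**Lemma 3.2.** $\mathcal H_1=\mathcal R$.

*Proof.* Let $\Lambda\in\mathcal R$. By Theorem 3.1, it suffices to prove $\Lambda(F(s))\ge0$ for $F\in\mathcal F_1$ of the form (7), where $C=c^T$ is a single row.

Suppose that $c$ has entries of both signs. Then $c^\perp$ contains a positive vector, so (8) forces $D$ to vanish on $c^\perp$. The Hessian of $F$ is thus a multiple of $cc^T$, and the multiple is nonnegative by (8). So $F$ is convex, and $\Lambda(F(s))\ge F(\Lambda(s))\ge0$.

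Otherwise we may assume $c\ge0$. Applied to unit vectors, (8) gives $c_j\ge\|(De_j,(\beta_j)_+)\|$. By Cauchy–Schwarz, $W=cc^T-D^TD-\beta_+\beta_+^T$ is entrywise nonnegative. The identity

$$F(s)=(1-\beta_+^Ts)^2+s^TWs+2(\beta_+-\beta)^Ts$$

completes the proof. $\square$

Blocks can also be *nested*. Each new block is then a function of all earlier variables, with its graph taken over all real values of them. In (5), the multipliers now include every affine function that is nonnegative on an earlier graph.

**Theorem 3.3.** *No finite nested sequence of blocks of width one cuts off a point of $\mathcal R$.*

*Proof.* Suppose that $\Lambda$ has been extended through some of the blocks. Let $\mathcal S$ be the set of multipliers obtained so far, including $s_0$. Then $\Lambda(pp')\ge0$ for all $p,p'\in\mathcal S$.

Apply Lemma 3.2 in the current variables, with a finite subset of $\mathcal S$ in place of $s$. This gives an extension to the next block that satisfies (4), and satisfies (5) for that subset. By the growth bound, the extensions satisfying (4) form a compact set. Hence one of them satisfies (5) for all of $\mathcal S$, and induction finishes the proof. $\square$

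For instance, nested maxima, rectified linear units, sigmoids and $\ell_p$ norms never improve $({\rm SDP_{RLT}})$ when each is modelled by its own graph.

### 3.3 Strictness of the hierarchy

To separate the higher levels we use circulant extreme copositive matrices, which are due to Hildebrand [7]. We include a proof because we also need their inertia.

**Lemma 3.4.** *For each $k\ge2$, the cone of quadratics nonnegative on $\mathbb R^{k+2}_+$ has an extreme ray spanned by a quadratic $f_k$ with exactly $k$ convex directions.*

*Proof.* Put $N=k+3$ and $\theta=\pi/N$, and define $t_0,t_1$ by

$$\sigma(\omega)=4(\cos\omega-\cos\theta)(\cos\omega-\cos3\theta)=t_0+2t_1\cos\omega+2\cos2\omega .$$

Then $t_1=-4\cos\theta\cos2\theta\ne0$. Let $T$ act on $N$-periodic sequences by

$$(Ty)_j=y_{j-2}+t_1y_{j-1}+t_0y_j+t_1y_{j+1}+y_{j+2}.\tag{10}$$

Its eigenvalues are $\sigma(2i\theta)$, $i\in\mathbb Z_N$. Two are negative and the rest are positive. On sequences with $y_{j+N}=-y_j$, formula (10) defines a matrix $\tilde T$ with eigenvalues $\sigma((2i+1)\theta)\ge0$.

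The sequence $u_j=\sin((j-1)\theta)\sin(j\theta)\sin((j+1)\theta)$ is a combination of $\sin j\theta$ and $\sin3j\theta$, so (10) annihilates it. The periodic sequence $(|u_j|)$ agrees with $u$ for $-1\le j\le N+1$, so $T$ maps it to $2u_2e_0$, with $u_2>0$. Consequently $w^i=T^{-1}e_i$ is nonnegative and vanishes exactly at positions $i-1,i,i+1$.

*Copositivity.* If $y\ge0$ and $y_0=0$, then $y^TTy=y^T\tilde Ty+4y_1y_{N-1}\ge0$. By cyclic symmetry, $y^TTy\ge0$ for every $y\ge0$ with a zero entry. A general $y\ge0$ equals $y'+tw^0$ for such a $y'$ and some $t\ge0$. Then $y^TTy=y'^TTy'+2ty'_0\ge0$.

*Extremality.* Let $A$ and $T-A$ be copositive. The form of $T$, and hence that of $A$, vanishes at $w^i$, $w^{i+1}$ and $w^i+w^{i+1}$. The last vector is positive outside $\{i,i+1\}$, so the principal submatrix of $A$ on those indices is positive semidefinite. Thus $Aw^i$ and $Aw^{i+1}$ vanish outside $\{i,i+1\}$. Using this for $i-1$ and $i$ gives $Aw^i=\gamma_ie_i$, that is, $A={\rm diag}(\gamma)T$. Since $A$ is symmetric and $t_1\neq0$, all $\gamma_i$ are equal.

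*Inertia.* Put $f_k(x)=(1,x)^TT(1,x)$. Its quadratic part is given by $T$ with row and column $0$ deleted. This matrix has order $N-1$ and is singular, because $(T^{-1})_{00}=0$. By interlacing, it has a negative eigenvalue and at least $N-3$ positive ones. So it has exactly $k$ positive eigenvalues. $\square$

**Theorem 3.5.** *If $n\ge4$ and $\Omega$ is $\mathbb R^n_+$ or an $n$-simplex, described by its facets, then*

$$\mathcal R=\mathcal H_1\supsetneq\mathcal H_2\supsetneq\dots\supsetneq\mathcal H_{n-2}.$$

*Proof.* Fix $2\le k\le n-2$. Let $\mathcal Q$ be the convex cone generated by the quadratics that are nonnegative on $\mathbb R^n_+$ and have at most $k-1$ convex directions. The generators with integral one over $[0,1]^n$ form a compact set, so $\mathcal Q$ is closed and pointed.

Setting $x_j=0$ for $j>k+2$ and using Lemma 3.4 shows that $f_k\notin\mathcal Q$. Hence some linear functional $\Lambda$ with $\Lambda(1)=1$ is positive on $\mathcal Q\setminus\{0\}$ and negative at $f_k$. A product of two affine functions has at most one convex direction, so $\Lambda\in\mathcal R$ for the orthant. By Theorem 3.1, $\Lambda\in\mathcal H_{k-1}\setminus\mathcal H_k$.

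Now consider $\Omega_t=\{x\ge0:\sum_jx_j\le t\}$. For large $t$, $\Lambda$ is nonnegative on every quadratic that is nonnegative on $\Omega_t$ and has at most $k-1$ convex directions. Otherwise, normalized counterexamples would accumulate, as $t\to\infty$, at a nonzero $f\in\mathcal Q$ with $\Lambda(f)\le0$. So $\Lambda\in\mathcal H_{k-1}\setminus\mathcal H_k$ for $\Omega_t$ as well, and all $n$-simplices are affinely equivalent. $\square$

**Example 2.** On $\Omega=\mathbb R^4_+$, $f_2$ is the Horn form with one variable fixed at one:

$$f_2=(1+x_1+x_2+x_3+x_4)^2-4(x_1+x_1x_2+x_2x_3+x_3x_4+x_4).$$

No sequence of blocks of width one yields $\Lambda(f_2)\ge0$, but the block $(z_1,z_2)=(|x_4|,|x_4-1|)$ does. First, (4) and (5) give

$$\Lambda\big((z_1-x_4)^2\big)=-2\Lambda\big(x_4(z_1-x_4)\big)\le0,\tag{11}$$

so $z_1-x_4$ is null. The triangle inequality $z_1+1-z_2\ge0$ therefore acts in products as $x_4+1-z_2\ge0$. Modulo $z_2^2=(x_4-1)^2$, the classical two-case proof of copositivity (see [6]) becomes

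$$f_2=(x_1-x_2+x_3-z_2)^2+2x_1(z_2+x_4-1)+2x_3(z_2-x_4+1)+2x_2(x_4+1-z_2).$$

Every term has a nonnegative linearization.

## 4 A convergent sequence of GSRT relaxations

Example 2 gains its strength from one redundant upper bound on an absolute value. In this section we repeat that step. We assume that $\Omega$ is bounded and fix any decompositions $g_i=\|L_i\|^2-\|M_i\|^2$ of the nonconvex constraints. The construction encodes longest edge bisection, which Bundfuss and Dür [3] used to approximate copositive programs.

We maintain a graph whose vertices are labelled by points $v\in\mathbb R^n$, together with affine functions $h_v$ of the current variables such that

$$\sum_vh_v=1,\qquad\sum_vh_v\,v=x.\tag{12}$$

We start with the complete graph on the vertices of an $n$-simplex containing $\Omega$, and with its barycentric coordinates. By Farkas' lemma, these are nonnegative combinations of $s_0,\dots,s_m$.

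One step selects a longest edge $uv$, puts $w=(u+v)/2$, and introduces the variable $\zeta=|h_u-h_v|$. Set

$$h_u'=\tfrac12(\zeta+h_u-h_v),\qquad h_v'=\tfrac12(\zeta-h_u+h_v),\qquad h_w=h_u+h_v-\zeta,$$

and add to (P) the constraints

$$h_u'\ge0,\qquad h_v'\ge0,\qquad h_u'h_v'=0,\qquad h_w\ge0.\tag{13}$$

The first three define $\zeta$. The last is redundant, since $h_w=2\min\{h_u,h_v\}$. Replace $h_u,h_v$ by $h'_u,h'_v$, delete the edge $uv$, and join $w$ to $u$, $v$ and their common neighbours. The identities (12) are preserved because

$$h_u=h_u'+\tfrac12h_w,\qquad h_v=h_v'+\tfrac12h_w.\tag{14}$$

If $q$ is a common neighbour, then

$$\|w-q\|^2=\tfrac12\|u-q\|^2+\tfrac12\|v-q\|^2-\tfrac14\|u-v\|^2\le\tfrac34\|u-v\|^2 .$$

So every new edge is at most $\sqrt3/2$ times as long as the deleted one, and finitely many steps reduce the maximum length by that factor. Given $\delta>0$, we stop when all edges have length at most $\delta$.

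Let $({\rm SDP}_\delta)$ be the SDP relaxation of the enlarged problem, with all RLT constraints and with the SOC-RLT or GSRT products of each $g_i\le0$ and each linear constraint. Put $\mu_0=(-\lambda_{\min}(Q_0))_+$. For $i\ge1$, put $\mu_i=0$ if $g_i$ is convex, and otherwise let $\mu_i$ be the squared operator norm of the linear part of $M_i$.

**Theorem 4.1.** *For every $\Lambda$ feasible for $({\rm SDP}_\delta)$, there is a finitely supported random point $y\in\Omega$ such that*

$${\rm E}\,y=\bar x,\qquad {\rm E}\,yy^T\preceq X,\qquad {\rm tr}(X-{\rm E}\,yy^T)\le\delta^2,\qquad {\rm E}\,g_i(y)_+\le\mu_i\delta^2\quad(i\ge1).$$

*Consequently, for every $\rho\ge0$,*

$$v({\rm P})\ge v({\rm SDP}_\delta)\ge\min_{x\in\Omega}\Big\{g_0(x)+\rho\sum_{i=1}^lg_i(x)_+\Big\}-\Big(\mu_0+\rho\sum_{i=1}^l\mu_i\Big)\delta^2,\tag{15}$$

*and $v({\rm SDP}_\delta)\to v({\rm P})$ as $\delta\to0$.*

*Proof.* By RLT, the product of any two functions $h$, from any stages, has a nonnegative linearization. We claim that it is zero for distinct nonadjacent vertices of the same stage. This is vacuous at the start. After a step, it holds for the pair $u,v$ by (13). If $q$ was not adjacent to $u$, then (14) gives

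$$0=\Lambda(h_uh_q)=\Lambda(h_u'h_q)+\tfrac12\Lambda(h_wh_q),$$

so both terms vanish. The same applies to $v$, and the other pairs are unchanged. This proves the claim.

At the last stage, put $\omega_{uv}=\Lambda(h_uh_v)$ and $\omega_v=\sum_u\omega_{uv}=\Lambda(h_v)$. Omit the vertices with $\omega_v=0$. Let $y$ take the value

$$y^v=\frac{\Lambda(h_vx)}{\omega_v}=\sum_u\frac{\omega_{uv}}{\omega_v}\,u$$

with probability $\omega_v$. RLT gives $y^v\in\Omega$, and (12) gives ${\rm E}\,y=\bar x$.

Since $\omega_{uv}\ge0$, any real numbers $t_v$ satisfy

$$\sum_{u,v}\omega_{uv}t_ut_v\le\sum_v\omega_vt_v^2 .\tag{16}$$

This is the inequality of Zheng, Sun and Li [15], derived from RLT in [9, Theorem 3.1]. For any affine $p$, take $t_v=\Lambda(ph_v)/\omega_v$. Expanding $\Lambda((p-\sum_vt_vh_v)^2)\ge0$ and using (16) gives

$$\sum_v\frac{\Lambda(ph_v)^2}{\omega_v}\le\Lambda(p^2).\tag{17}$$

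Taking $p$ linear in $x$ shows that ${\rm E}\,yy^T\preceq X$. By (12) and (16), ${\rm tr}\,X\le\sum_u\omega_u\|u\|^2$. Hence

$${\rm tr}(X-{\rm E}\,yy^T)\le\sum_{u,v}\omega_{uv}\|u-y^v\|^2\le\sum_{u,v}\omega_{uv}\|u-v\|^2\le\delta^2 .$$

The second inequality holds because a mean minimizes the mean squared distance. The third follows from the claim.

If $g_i$ is convex, its SOC-RLT product with $h_v$ says that $g_i(y^v)\le0$. Otherwise, (1) and (2) give

$$\Lambda(z_ih_v)\ge\omega_v\max\{\|L_i(y^v)\|,\|M_i(y^v)\|\}.$$

The square of this maximum is $\|M_i(y^v)\|^2+g_i(y^v)_+$. So (17) with $p=z_i$ yields

$${\rm E}\|M_i(y)\|^2+{\rm E}\,g_i(y)_+\le\Lambda(z_i^2)=\Lambda(\|M_i\|^2)\le{\rm E}\|M_i(y)\|^2+\mu_i\delta^2 .$$

This proves the first statement. The moment bounds also give $\Lambda(g_0)\ge{\rm E}\,g_0(y)-\mu_0\delta^2$, and (15) follows. Since $\Omega$ is compact, the minimum in (15) tends to $v({\rm P})$ as $\rho\to\infty$. Let $\delta\to0$ first and then $\rho\to\infty$. $\square$

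If the penalty in (15) is exact for some $\rho$, the error is $O(\delta^2)$. The redundant constraints $h_w\ge0$ are essential. Without them, Theorem 2.1 shows that no member of the sequence is tighter than the GSRT relaxation of (P) strengthened by (3). They can, however, be replaced by definitions.

**Corollary 4.2.** *Theorem 4.1 remains true if each step introduces the block*

$$(\zeta_1,\zeta_2,\zeta)=(|h_u|,|h_v|,|h_u-h_v|),$$

*with the defining constraints of each absolute value, and $h_w\ge0$ is replaced by $\zeta_1+\zeta_2-\zeta\ge0$. All added constraints are then valid on the entire graph of their block.*

*Proof.* Assume inductively that each $h$ differs by a null function from a nonnegative combination of $1$ and the linear constraint functions. The computation (11) then shows that $\zeta_1-h_u$ and $\zeta_2-h_v$ are null. So $h_w$ differs from $\zeta_1+\zeta_2-\zeta$ by a null function, which continues the induction. Null functions do not affect any product, so all constraints of $({\rm SDP}_\delta)$ hold. $\square$

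## 5 Concluding remark

The strength of a definition depends on how many variables it relates jointly. Single variables, however many and however nested, leave SDP+RLT unchanged. Blocks of width $k$ generate the cuts with at most $k$ convex directions. Nested blocks of width three, together with GSRT, close the whole gap in the limit.

Two questions remain. Blocks of width two give a strict gain, but we have not determined whether nesting them yields convergence on every polytope. Also, Theorem 4.1 is a statement about strength and makes no claim of efficiency, since its construction refines the entire enclosing simplex. A practical version would have to select the edges from the current relaxed solution.
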